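\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\dotminus}{\mathbin{\dot{-}}}
\newcommand{\M}{\mathbb{M}}

\title{A Short Proof that Machine Learning\\ is Darwiche--Pearl Compatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary Artificial Neural Network (ANN) with one output passes, during training, through a sequence of Boolean functions, and hence of belief sets over a finite propositional language. Aravanis showed that, under a monotonicity condition called (SD), such a sequence is generated by alternating one revision function and one contraction function on epistemic states, both obeying the Darwiche--Pearl (DP) postulates. We give a short proof of this theorem that makes no use of (SD). The contraction is chosen so as to restore a plausibility ordering with at most two levels after every update. The history of training then plays no role, and a single pair of functions generates every finite sequence of belief sets. Our contraction differs from the moderate contraction of the original proof. That choice is covered by a second one-paragraph argument: if (SD) holds, then every pair of DP functions generates the sequence from a suitable initial state.
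\end{abstract}

\noindent\textbf{\textit{Keywords:}} Iterated Belief Change, Darwiche--Pearl Postulates, Machine Learning

\section{Introduction}

The theory of belief change describes how an agent should take in a sentence ({\em revision}) or give one up ({\em contraction}). Alchourr\'on, G\"ardenfors and Makinson (AGM) axiomatized a single change of either kind \cite{agm85}. Darwiche and Pearl (DP) added postulates for repeated revision \cite{darwiche97}, whose counterparts for contraction are due to Chopra {\em et al.} \cite{chopra08} and to Konieczny and Pino P\'erez \cite{konieczny17}.

Aravanis applied this theory to {\em binary} Artificial Neural Networks (ANNs), whose input-output behaviour can be read as a belief set. He first expressed each training update as a full-meet revision followed by a full-meet contraction \cite{aravanis25a}. Since full-meet revision violates the DP postulates, he went on to prove that DP-compliant functions can do the same, provided that the training run satisfies a condition called (SD) \cite{aravanis25b}. His proof uses lexicographic revision and moderate contraction. It defines the inputs by cases, proves two lemmas on the history of the run, and carries an invariant about that history through each change of ordering. We know of no other proof.

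This article offers two short proofs, either of which suffices for the theorem.

\begin{itemize}
\item The first dispenses with the history. We revise by the new belief set, and use the contraction to erase the trace of the old one from the ordering. Each update then reduces to an inspection of four sets of worlds. Condition (SD) is not needed, and one pair of DP functions serves all finite sequences (Theorem~\ref{thm_all_sequences}). The contraction in this pair is not the moderate one.

\item The second retains (SD), and applies to {\em every} pair of DP functions, started at a suitable state (Theorem~\ref{thm_all_functions}). In particular, it covers lexicographic revision with moderate contraction. For that pair, (SD) cannot simply be deleted (Example~\ref{ex}).
\end{itemize}

The closest earlier work is \cite{aravanis25b}. We take from it the initial ordering. Our second proof also condenses its observation that the worlds entering the belief set are equally plausible, and reuses one of its contraction inputs. The first proof is related to Spohn's idea that a change of belief can be reversed by a later one \cite{spohn88}, and to Liberatore's study of the orderings that a revision method can reach \cite{liberatore25}. Liberatore calls a method {\em dogmatic} if it can reach every two-level ordering, and shows that lexicographic revision is not, because it never merges levels. In our proof, a contraction does the merging. Booth and Chandler \cite{booth16} introduced a contraction that can also play this part for consistent belief sets (Remark~\ref{rem_stq}). In a different direction, Schwind {\em et al.} \cite{schwind25} build learning algorithms out of iterated belief change.

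Sections~\ref{sec_pre} and~\ref{sec_dp} fix the notation and recall the DP approach. Section~\ref{sec_ann} states the theorem of Aravanis, and Section~\ref{sec_main} contains the proofs.

\section{Formal Prerequisites}
\label{sec_pre}

\noindent{\bf Language and Worlds:} The language is classical propositional logic over finitely many variables, and $\M$ is its set of worlds. A {\em belief set} is a deductively closed set of sentences, possibly inconsistent. We write $Cn$ for deductive closure, and $[\varphi]$ and $[K]$ for the sets of models of a sentence and of a belief set. Every subset of $\M$ is the set of models of some sentence, and of exactly one belief set.

\vspace{2mm}
\noindent{\bf Preorders:} For a total preorder $\preceq$ over $\M$, the strict part is $\prec$, and $\min(S,\preceq)$ is the set of minimal worlds of $S\subseteq\M$. Worlds $r,r'$ are {\em tied} if $r\preceq r'$ and $r'\preceq r$. We write $\langle S_1,\dots,S_k\rangle$ for the preorder whose levels, lowest first, are the non-empty sets among $S_1,\dots,S_k$. For $A\subseteq\M$, put
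\[
\preceq_A\ =\ \langle A,\ \M\setminus A\rangle .
\]

\noindent{\bf Epistemic States:} An {\em epistemic state} $\Psi$ is a pair consisting of a belief set, whose set of models is denoted by $[\Psi]$, and a total preorder $\preceq_\Psi$ that is {\em faithful} to it \cite{katsuno91}. This means that $[\Psi]$ is either empty or the lowest level of $\preceq_\Psi$. Consequently, for every $S\subseteq\M$,
\begin{equation}
[\Psi]\cap S\ \text{ is either empty or equal to }\ \min(S,\preceq_\Psi). \tag{F}
\end{equation}

\section{Iterated Belief Change}
\label{sec_dp}

\subsection{DP Functions}

As in \cite{aravanis25b}, we work with the possible-worlds form of the AGM and DP postulates \cite{darwiche97,konieczny17}.

\begin{definition}[Favouring]
A passage from a total preorder $\preceq$ to a total preorder $\preceq'$ {\em favours} $S\subseteq\M$ if:
\begin{itemize}
\item[(i)] $\preceq$ and $\preceq'$ agree on $S$, and agree on $\M\setminus S$;
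\item[(ii)] for $r\in S$ and $r'\notin S$, $r\prec r'$ implies $r\prec' r'$, and $r\preceq r'$ implies $r\preceq' r'$.
\end{itemize}
\end{definition}

\begin{definition}[DP Functions]
Let $\ast$ and $\dotminus$ map each state and sentence to a state. We call $\ast$ a {\em DP revision function} if the passage from $\preceq_\Psi$ to $\preceq_{\Psi\ast\varphi}$ always favours $[\varphi]$, and
\begin{equation}
[\Psi\ast\varphi]=\min([\varphi],\preceq_\Psi). \tag{R}
\end{equation}
We call $\dotminus$ a {\em DP contraction function} if the passage from $\preceq_\Psi$ to $\preceq_{\Psi\dotminus\varphi}$ always favours $[\neg\varphi]$, and
\begin{equation}
[\Psi\dotminus\varphi]=[\Psi]\cup\min([\neg\varphi],\preceq_\Psi). \tag{C}
\end{equation}
\end{definition}

The two favouring requirements are exactly conditions (R1)--(R4) and (C1)--(C4) of \cite[Section~5]{aravanis25b}.

\subsection{Lexicographic Revision and Moderate Contraction}

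{\em Lexicographic revision} by $\varphi$ \cite{nayak94} puts all $\varphi$-worlds below all $\neg\varphi$-worlds and keeps the order within each group. Its belief set is given by (R). It is clearly a DP revision function.

{\em Moderate contraction} by $\varphi$ \cite{ramachandran12} takes the set given by (C) as its set of models, and places it lowest, as one level. The remaining $\neg\varphi$-worlds come next and the remaining $\varphi$-worlds last, each group in its old order. This is a DP contraction function. Indeed, by (F), the set given by (C) meets each of $[\varphi]$ and $[\neg\varphi]$ in its minimal worlds or not at all, which yields (i). For (ii), let $r\in[\neg\varphi]$ and $r'\in[\varphi]$. If $r'\notin[\Psi]$, then $r$ ends up strictly below $r'$. If $r'\in[\Psi]$ and $r\preceq_\Psi r'$, then $r\in[\Psi]$, so the two are tied both before and after.

\section{Binary Artificial Neural Networks}
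\label{sec_ann}

A single-output binary ANN is a feed-forward network with inputs in $\{0,1\}$ and a thresholded output. Assign one propositional variable to each input. The network is then represented by the belief set whose models are the inputs mapped to $1$. A training run with $n-1$ parameter updates thus yields belief sets $K_1,\dots,K_n$. With $\triangle$ denoting symmetric difference, the condition of \cite{aravanis25b} reads
\begin{equation}
[K_j]\mathbin{\triangle}[K_m]\ \supseteq\ [K_i]\mathbin{\triangle}[K_m]\qquad\text{whenever } j<i<m. \tag{SD}
\end{equation}

In \cite{aravanis25b}, the equation $K_{i+1}=(K_i\ast\varphi_1^i)\dotminus\varphi_2^i$ refers to the belief sets of underlying epistemic states, whose preorders are handed on from step to step. We make this explicit.

\begin{definition}[Realization]
A pair $(\ast,\dotminus)$ {\em realizes} $K_1,\dots,K_n$ if there are states $\Psi_1,\dots,\Psi_n$, with belief sets $K_1,\dots,K_n$, and sentences $\varphi_1^i,\varphi_2^i$, such that $\Psi_{i+1}=(\Psi_i\ast\varphi_1^i)\dotminus\varphi_2^i$ for every $i<n$.
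\end{definition}

\begin{theorem}[{\cite[Section~7]{aravanis25b}}]
\label{thm_source}
Let $K_1,\dots,K_n$, $n\geqslant2$, be the belief sets of a training run of a single-output binary ANN. If (SD) holds, then some DP revision function and some DP contraction function together realize $K_1,\dots,K_n$.
\end{theorem}

\section{Two Short Proofs of DP-Compatibility}
\label{sec_main}

\subsection{Arbitrary Sequences}

Theorem~\ref{thm_source} is a special case of the next result.

\begin{theorem}
\label{thm_all_sequences}
Let $\ast$ be lexicographic revision. There is a DP contraction function $\dotminus$ such that $(\ast,\dotminus)$ realizes every finite sequence of belief sets.
\end{theorem}

\begin{proof}
\underline{Contraction Function:} Given $\Psi$ and $\varphi$, let $C$ be the set on the right of (C). The state $\Psi\dotminus\varphi$ has $C$ as its set of models. Its preorder is $\preceq_C$ if the passage from $\preceq_\Psi$ to $\preceq_C$ favours $[\neg\varphi]$, and is that of moderate contraction otherwise. Either choice is faithful and favours $[\neg\varphi]$, so $\dotminus$ is a DP contraction function.

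\vspace{2mm}
\noindent\underline{Sentences:} Start from $\Psi_1=(K_1,\preceq_{[K_1]})$. It suffices to show that, from any state with a preorder $\preceq_A$, one revision and one contraction reach any prescribed set of models $B$, with preorder $\preceq_A$ or $\preceq_B$. This step can then be repeated.

If $B=\varnothing$, revise by $\bot$ and contract by $\top$. By (R) and (C) no model is left, and by (i) the preorder is still $\preceq_A$.

If $B\neq\varnothing$, revise by a sentence $\varphi_1$ with $[\varphi_1]=B$. The preorder becomes
\begin{equation}
\label{eq_blocks}
\big\langle\, A\cap B,\ \ B\setminus A,\ \ A\setminus B,\ \ \M\setminus(A\cup B)\,\big\rangle,
\end{equation}
and the models form its first non-empty block. Now contract by $\varphi_2$, where
\[
[\varphi_2]=\begin{cases} A & \text{if } B\not\subseteq A,\\ A\setminus B & \text{if } B\subseteq A.\end{cases}
\]
The minimal $\neg\varphi_2$-worlds form $B\setminus A$ in the first case and $B$ in the second, so (C) gives $B$ in both. The passage from \eqref{eq_blocks} to $\preceq_B$ merges the first two blocks, merges the last two, and does nothing else. Whenever two merged blocks are both non-empty, the lower lies in $[\varphi_2]$ and the upper in $[\neg\varphi_2]$. So the only comparisons that change are those in which a $\neg\varphi_2$-world catches up with a $\varphi_2$-world. The passage therefore favours $[\neg\varphi_2]$, and the new preorder is $\preceq_B$.
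\end{proof}

When $\varphi_2$ is not believed, the contraction above keeps the belief set but may change the preorder. The postulates permit this, and moderate contraction does it too.

\begin{remark}
\label{rem_stq}
\normalfont
For sequences of consistent belief sets, an existing operator can replace $\dotminus$. The {\em STQ-lex} contraction of Booth and Chandler forms its levels in rounds. Each round removes the remaining worlds that are minimal either in the prior preorder or in its lexicographic revision by the negated input. This operator satisfies (C1)--(C4) \cite[Proposition~7 and Section~6]{booth16}. Apply it to \eqref{eq_blocks} and $\varphi_2$. The first round removes $B$. The two preorders rank the last two blocks in opposite ways, so the second round removes both. The result is again $\preceq_B$.
\end{remark}

\subsection{Arbitrary DP Functions}

Under (SD), the choice of functions does not matter. This gives an independent proof of Theorem~\ref{thm_source}, valid in particular for the functions used in \cite{aravanis25b}.

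\begin{theorem}
\label{thm_all_functions}
Let $K_1,\dots,K_n$ satisfy (SD), and let $[\alpha_i]=[K_i]$. Then every DP revision function $\ast$ and every DP contraction function $\dotminus$ together realize $K_1,\dots,K_n$, by means of
\[
\Psi_1=(K_1,\preceq_{[K_1]}),\qquad \Psi_{i+1}=(\Psi_i\ast\alpha_{i+1})\dotminus(\alpha_{i+1}\rightarrow\alpha_i).
\]
\end{theorem}

\begin{proof}
Suppose that $i<n$ and $[\Psi_i]=[K_i]$, and put $N=[K_{i+1}]\setminus[K_i]=[\neg(\alpha_{i+1}\rightarrow\alpha_i)]$. For $j<i$, (SD) gives $N\subseteq[K_j]\mathbin{\triangle}[K_{i+1}]$, so $N$ is disjoint from $[K_j]$. Thus the worlds of $N$ agree on each of $\alpha_1,\dots,\alpha_{i+1}$. They are therefore tied in $\Psi_1$ and agree on every input so far, so by (i) they are still tied in $\Psi_i\ast\alpha_{i+1}$. Now (R) and (C) give
\[
[\Psi_{i+1}]=\min([K_{i+1}],\preceq_{\Psi_i})\cup N .
\]
The first term is contained in $[K_{i+1}]$ and, by (F), contains $[K_i]\cap[K_{i+1}]$. Hence $[\Psi_{i+1}]=[K_{i+1}]$, and the theorem follows by induction.
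\end{proof}

The following example illustrates Theorem~\ref{thm_all_sequences}, and shows that Theorem~\ref{thm_all_functions} fails without (SD).

\begin{example}[A Sequence that Violates (SD)]
\label{ex}
\normalfont
Over the variables $a,b$, let $K_1=Cn(a)$, $K_2=Cn(a\wedge b)$ and $K_3=Cn(a\vee b)$. The world $a\overline{b}$ leaves and returns, so (SD) fails. The proof of Theorem~\ref{thm_all_sequences} realizes the sequence as follows:
\[
\Psi_2=\big(\Psi_1\ast(a\wedge b)\big)\dotminus(a\wedge\neg b),\qquad
\Psi_3=\big(\Psi_2\ast(a\vee b)\big)\dotminus(a\wedge b).
\]

Lexicographic revision with moderate contraction cannot realize it, whatever the initial state and the inputs. The former creates no new ties (cf.\ \cite{liberatore25}), and the latter creates them only among the models of its result. The worlds $a\overline{b}$ and $\overline{a}b$ are not tied in $\Psi_1$, and neither is a model of $K_2$. So they are not tied in $\Psi_2$, where $ab$ lies strictly below both. These three worlds still occupy three different levels after the next revision. The set given by (C) meets at most two levels, so it cannot be $[K_3]$.
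\end{example}

\section{Conclusion}

The theorem of Aravanis follows from an inspection of one update, once the contraction is allowed to restore an ordering with at most two levels. The proof uses neither (SD) nor any property of neural networks. Hence the mere existence of DP functions that reproduce a training run places no restriction on the run. Condition (SD) matters when the functions are prescribed in advance, and it is then sufficient for every choice of them.

\end{document}
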